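# On the Width Needed to Hide a Shallow Network by Permuting Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

TrojanNet stores two neural networks in one set of weights: the second appears when the weights are shuffled by a secret permutation. Counting parameters suggests that a carrier of twice the size is enough. We determine the actual cost, up to constant factors, when the carrier and both targets are ReLU networks with one hidden layer, the input is Gaussian in dimension $d$, and the permutation is uniformly random. For random targets of width $n\le \mathrm{poly}(d)$ and a carrier of width $\lambda n$, the optimal squared error has expectation $\Theta((\lambda\log\lambda)^{-3/2})$ throughout the range $2\le\lambda\le cd/\log d$. Once $\lambda\ge 2d/\log d$, the error can be made arbitrarily small with high probability. The lower bound holds for every training algorithm, for unbounded weights, and for arbitrary activation functions in the carrier.

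## 1 Introduction

A steganographic scheme is judged by how well it conceals a message and by how large a carrier it needs. Guo, Wu and Weinberger [1] proposed a scheme, TrojanNet, in which the message and the carrier are both neural networks. The carrier performs a public task, and a secret key shuffles each of its layers to reveal a network for a second task. They proved that a worst-case detection problem is NP-complete. Their evidence on size is experimental. A ResNet50 holds several tasks with little loss of accuracy, which they interpret by assigning a $1/K$ share of the capacity to each of $K$ keys.

In this paper, we ask how close any training method can come to that share. Suppose that a sender has a public and a secret model, each with one hidden layer of $n$ neurons. Stored side by side, they take $2n$ neurons and suffer no error. A random permutation instead scatters the weights of each secret neuron over the public neurons. With a carrier of width $\lambda n$, a typical public neuron must share about a $1/\lambda$ fraction of its weights with the secret model. The sender can spend the spare neurons on repairing this damage.

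We find how much repair is possible. For Gaussian inputs in dimension $d$ and random ReLU targets of polynomial width, a carrier with one hidden layer reaches squared error $\varepsilon$ on both tasks at width

$$
\Theta\!\left(n\cdot\min\left\{\frac{\varepsilon^{-2/3}}{\log(1/\varepsilon)},\ \frac{d}{\log d}\right\}\right).
$$

In particular, any constant overhead leaves a constant error, and lossless hiding has an encoding rate of only $\Theta(\log d/d)$. These statements concern carriers of the same depth as the targets. We also show that one additional hidden layer removes the obstruction.

## 2 Background

Functionality can be concealed in model weights in several ways. Bogdanov, Rosen and Vafa [2] construct statistically undetectable backdoors. Wood and Stringer [3] study payloads encoded in permutations that preserve the network's function. The permutation in TrojanNet acts on individual weights and changes the function. We know of no earlier lower bound on the approximation error that this causes.

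**Weight sharing and random masks.** HashedNets [4] tie the weights of a single network at random. Lin, Song and Yang [5] give approximation guarantees for hashing-based networks on low-dimensional inputs. Zhang [6] proves rates over Hölder classes for affine parameterizations. Closer to our problem, Gadhikar, Mukherjee and Burkholz [7] show that a randomly masked network with an extra layer can represent a dense target, and they give a width lower bound for exact representation with one hidden layer. A mask fixes in advance which weights are lost. Our sender chooses which network suffers at each shared weight, and only has to approximate the targets.

**Teacher and student networks.** Zhou, Ge and Jin [8] show that two neurons at angle $\theta$ on opposite sides of a target neuron have squared error $\Theta(\theta^3)$. They also use test functions to show that small error $\varepsilon$ forces a student neuron within angle $O(\varepsilon^{1/3})$ of each teacher neuron. This cubic law is the source of our exponent $3/2$. Their bound assumes nonnegative output weights and no biases, and its constant depends on the teacher's width. We need a bound without these restrictions, because signed cancellation is useful to the sender.

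**Tools.** Bounding sums of tensor powers by means of vanishing polynomials is the classical apolarity method (see, e.g., [9]). We develop a version with norm control, using an inequality of Talagrand [10]. Our construction adds noise and then extrapolates to zero noise, an idea familiar from measurement error models [11] and quantum error mitigation [12].

**Hiding model.** We consider two of the parties of [1].

- The *sender* is given two target networks and a key drawn independently of them. The sender may choose any real weights for the carrier, with no limit on computation.
- The *receiver* shuffles the weights according to the key and runs the resulting network.

We idealize the pseudo-random permutations of [1] as uniformly random. We do not require the carrier to pass an inspection, so our lower bound applies to covert carriers in particular.

## 3 The Cost of a Permutation

Let $\sigma(t)=\max(t,0)$, and let $\|g\|^2=\mathbb E\,g(x)^2$ for $x\sim\mathcal N(0,I_d)$. Logarithms are natural unless a base is shown. A carrier of width $N=\lambda n$ is

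$$
h(x)=\sum_{j=1}^N a_j\,\sigma(\langle v_j,x\rangle+b_j),
$$

where $v_1,\dots,v_N$ are the rows of $V\in\mathbb R^{N\times d}$. We call the positions of $V$ *cells*. A key consists of independent uniform permutations $\pi$ of the cells and $\alpha,\beta$ of $[N]$. The hidden network $h'$ has parameters

$$
V'_{jk}=V_{\pi(j,k)},\qquad a'_j=a_{\alpha(j)},\qquad b'_j=b_{\beta(j)}.
$$

**Distortion.** For a public target $f$, a secret target $f'$ and a key, define

$$
\Delta=\inf_{V,a,b}\ \max\{\|h-f\|^2,\ \|h'-f'\|^2\}.
$$

Thus $\Delta=0$ means that both errors can be made arbitrarily small.

**Targets.** Unless stated otherwise, both targets have the form

$$
f(x)=\frac1{\sqrt n}\sum_{i=1}^n \kappa_i\,\sigma(\langle w_i,x\rangle),\qquad |w_i|=1,\quad \kappa_i\in\{-1,1\}. \tag{1}
$$

We call such a target *spread* if

1. $|\langle w_i,w_{i'}\rangle|\le d^{-1/3}$ for all $i\ne i'$, and
2. each $w_i$ has at least $d/4$ coordinates that are $\ge 1/(2\sqrt d)$, and at least $d/4$ that are $\le-1/(2\sqrt d)$.

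A *random* target has independent uniform directions and signs. It satisfies $\mathbb E\|f\|^2=1/2$. For fixed $A$ and $n\le d^A$, it is spread with probability $1-\exp(-\Omega(d^{1/3}))$. This follows from concentration on the sphere and the fact that a standard Gaussian exceeds $0.55$ with probability greater than $1/4$.

### 3.1 Provable limits and a matching construction

The following two theorems determine the distortion. All proofs appear in the appendix.

**Theorem 1.** *For every $A\ge1$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $n\le d^A$ and $2\le\lambda\le cd/\log d$, and fix two spread targets. With probability at least $1-\exp(-cnd/\lambda)$ over the key,*

$$
\Delta\ge c\,(\lambda\log\lambda)^{-3/2}.
$$

*This remains true if each neuron of $h$ may be any square-integrable function of $\langle v_j,x\rangle$, and each neuron of $h'$ any square-integrable function of $\langle v'_j,x\rangle$.*

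**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $n\ge1$ and $d\ge2$.*

*(a) Let $2\le\lambda\le d$. For targets of the form (1) with arbitrary fixed directions and independent uniform signs,*

$$
\mathbb E\,\Delta\le C\,(\lambda\log\lambda)^{-3/2},
$$

*where the expectation is over the key and the signs.*

*(b) Let $\lambda\ge2d/\log d$. With probability at least $1-Cd^{-1/4}$ over the key, $\Delta=0$ for every pair of ReLU networks with one hidden layer of width $n$.*

Markov's inequality converts these bounds into a statement about width.

**Corollary 3.** *Fix $A\ge1$, let $d$ be sufficiently large, and take independent random targets of width $n\le d^A$. Then $\mathbb E\Delta=\Theta((\lambda\log\lambda)^{-3/2})$ for $2\le\lambda\le cd/\log d$. For $0<\varepsilon\le1/2$, the least $N\ge2n$ with $\Pr(\Delta\le\varepsilon)\ge1/2$ is*

$$
\Theta\!\left(n\cdot\min\left\{\frac{\varepsilon^{-2/3}}{\log(1/\varepsilon)},\ \frac d{\log d}\right\}\right).
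$$

*The constants depend only on $A$.*

### 3.2 Practical considerations

**Searching for a good key.** A sender might try many keys after seeing the targets. By a union bound, the conclusion of Theorem 1 holds simultaneously for $\exp(cnd/(2\lambda))$ random keys, except with probability $\exp(-cnd/(2\lambda))$.

**Other activations.** Suppose that the targets use another activation $\sigma$, square-integrable under the Gaussian measure, with normalized Hermite coefficients $\hat\sigma_D$. The proof of Theorem 1 then gives

$$
\Delta\ge c\sum_{D\ge C\lambda\log\lambda}\hat\sigma_D^2,
$$

with constants depending only on $A$. Constant overhead therefore leaves constant error for every nonpolynomial activation.

**Covertness.** Our constructions use weights of very different magnitudes, and we do not claim that they would escape inspection. They show that the lower bound is tight as a statement about approximation.

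**Deeper carriers.** Theorem 1 does not contradict the ResNet experiments of [1], and its restriction on depth is necessary. As in the masked setting of [7], an extra layer can absorb the interference.

**Proposition 4.** *Consider a ReLU carrier with two hidden layers of widths $6n$ and $8n$, in which every weight matrix and bias vector is shuffled independently and uniformly. With probability $1-O(1/n)$ over the key, its distortion is zero for every pair of ReLU targets with one hidden layer of width $n$.*

For $n\le d$ this carrier has $O(nd)$ parameters. For spread targets, a carrier with one hidden layer needs order $nd^2/\log d$ parameters to do the same.

## 4 Analysis

We describe informally why the two bounds meet.

**Repairing the public network.** The sender stores the secret neurons with tiny incoming weights and large output weights. To the public network, the occupied cells look like a random mask of density $1/\lambda$. This moves each neuron by an angle of about $\lambda^{-1/2}$. Making the perturbation symmetric and averaging several copies gives error about $\lambda^{-3/2}$, by the cubic law.

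**The logarithmic gain.** The sender has about $\lambda$ copies per target neuron. We perturb these at about $\log\lambda$ different noise levels and extrapolate to zero noise. Extrapolation amplifies sampling error by a small power of $\lambda$, which the copies can absorb. It reduces the effective noise variance to $1/(\lambda\log\lambda)$.

**Why no other repair is better.** A shared cell cannot be both positive and negative. We show that, in one of the two networks, at least half of the target neurons have the following defect: every nearby carrier neuron has wrong signs on its own private set of about $d/\lambda$ coordinates. These disjoint sets give a polynomial of degree $O(\lambda\log\lambda)$ and bounded norm that is one at the target direction and zero at the nearby neurons.

Since the weights are unbounded, the polynomial must also vanish exactly at all the distant neurons, whose number can be far larger than its degree. Talagrand's inequality lets us cover them by only $O(\lambda)$ groups, each of which costs one factor. The resulting polynomials certify an error in every Hermite degree above $C\lambda\log\lambda$ in which the activation has a nonzero coefficient.

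## 5 Discussion and Conclusion

For random ReLU targets of polynomial width and Gaussian inputs, we determined the trade-off between width and error in a TrojanNet with one hidden layer. It differs substantially from the parameter count, and no improvement in training can change it. The cause is that a random shuffle of weights does not respect their grouping into neurons.

Two questions remain. With three or more networks the lower bound still applies, but our construction spends its spare neurons on just one of them, and we do not know whether the logarithmic gain survives. We also do not know whether a carrier that resembles an ordinarily trained network can attain the optimal rate.

## A Appendix

### A.1 Standard facts

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**(F1) Lower tails** [13]. A binomial or hypergeometric variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

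**(F2) Control by two points** [10, Theorem 3.1.1]. Let $\mathcal A$ be an event of positive probability in a finite product probability space. Let

$$
\mathrm{dist}_2(x,\mathcal A)=\min_{y,z\in\mathcal A}\#\{j:x_j\notin\{y_j,z_j\}\}.
$$

Then $\mathbb E\,2^{\mathrm{dist}_2(x,\mathcal A)}\le\Pr(\mathcal A)^{-2}$.

**(F3) Hypercontractivity** [14, Chapter 5]. A real or complex polynomial $P$ of degree at most $m$ in jointly Gaussian variables satisfies $\|P\|_p\le p^{m/2}\|P\|_2$ for $p\ge2$.

**(F4) Hermite expansion** [14]. A square-integrable function $g$ of a standard Gaussian vector has symmetric coefficient tensors $g_D$, linear in $g$, with $\|g\|^2=\sum_{D\ge0}|g_D|^2$. If $g(x)=\phi(\langle v,x\rangle)$ and $|v|=1$, then $g_D=\hat\phi_Dv^{\otimes D}$. For the ReLU and even $D\ge2$,

$$
\hat\sigma_D^2=\frac{((D-3)!!)^2}{2\pi D!}=\Theta(D^{-5/2}).
$$

**(F5) Bombieri norm.** A homogeneous polynomial of degree $D$ can be written as $P(v)=\langle T,v^{\otimes D}\rangle$ for a unique symmetric tensor $T$. Put $\|P\|_B=|T|$. In any orthonormal coordinates the monomials are orthogonal, and $\prod_k v_k^{m_k}$ has squared norm $\prod_k m_k!/D!$. In particular, write $v=tw+y$ with $|w|=1$ and $y\perp w$. If $P$ is homogeneous of degree $m$ in $y$, then

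$$
\|t^{D-m}P(y)\|_B^2=\|P\|_B^2\Big/\binom Dm. \tag{2}
$$

### A.2 Proof of Theorem 1

In this subsection $C$ denotes constants that depend only on $A$. The *public view* consists of the rows of $V$ and the target $f$. The *secret view* consists of the rows of $V'$ and the target $f'$. We identify entry $(j,k)$ of $V'$ with the cell $\pi(j,k)$, so each view partitions the same cells into rows. Definitions given for one view apply to both.

Set

$$
s=\lceil n/4\rceil,\qquad \rho=s/N\in\left[\tfrac1{4\lambda},\tfrac1\lambda\right],\qquad \mu=s\rho d\ge\frac{nd}{16\lambda},\qquad \delta=\frac1{100}.
$$

Fix an absolute constant $\eta\in(0,\delta/4]$ with $(2e/\delta)\sqrt{4e\eta}\le e^{-4}$, and then a sufficiently large absolute constant $L$. Since $N\le d^{A+1}$, taking $c$ small ensures

$$
\rho d\ge L\log N. \tag{3}
$$

Put $\ell=\lfloor\eta\rho d\rfloor$. Then $\ell\ge\eta d/(8\lambda)$.

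The *cluster* of $w_i$ is

$$
K_i=\left\{j:\ v_j\neq0,\ |\langle v_j,w_i\rangle|\ge\tfrac{\sqrt3}2|v_j|\right\}.
$$

For large $d$ the lines spanned by the $w_i$ are more than $60^\circ$ apart, so the clusters are disjoint. For $j\in K_i$, write $v_j/\langle v_j,w_i\rangle=w_i+z_j$ with $z_j\perp w_i$. The *flipped* coordinates of row $j$ are

$$
F_j=\left\{k:\ |w_{ik}|\ge\tfrac1{2\sqrt d},\ \ (w_{ik}+z_{jk})\,w_{ik}\le0\right\}.
$$

Note that $|z_{jk}|\ge1/(2\sqrt d)$ for $k\in F_j$.

Call $i$ *blocked* if $|K_i|\le4\lambda$ and there are pairwise disjoint sets $F_j^*\subseteq F_j$, for $j\in K_i$, each of size $\ell$. An index with an empty cluster is blocked.

**Lemma 5.** *With probability $1-e^{-\Omega(\mu)}$ over $\pi$, every matrix $V$ has a view in which at least $n/2$ indices are blocked.*

*Proof.* We first establish two properties of $\pi$.

A *selection* in a view consists of $s$ distinct rows, each labelled with an index $i$ and an orientation $o\in\{-1,1\}$. The $k$th cell of a selected row is *positive* if $ow_{ik}\ge1/(2\sqrt d)$, and *negative* if $ow_{ik}\le-1/(2\sqrt d)$.

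**(P1)** *For every pair of selections, one in each view, at least $\mu/32$ cells are positive in the public selection and negative in the secret selection.*

For a fixed pair this count is hypergeometric, with mean at least $(sd/4)^2/(Nd)=\mu/16$. There are at most $(2nN)^{2s}\le N^{4s}\le e^{4\mu/L}$ pairs. By (F1), property (P1) fails with probability at most $e^{4\mu/L-\mu/128}$.

**(P2)** *In either view, take disjoint row sets $J_1,\dots,J_s$ of sizes $1\le m_i\le4\lambda$ and column sets $C_i$ of sizes $\ell m_i$. Take any set $R$ of $s$ rows of the other view. If $X_i$ counts the cells of $J_i\times C_i$ that lie in rows of $R$, then $\sum_iX_i/m_i\le\delta\mu$.*

Suppose that this fails. Discard the rectangles with $X_i<\delta m_i\rho d/2$, which together contribute at most $\delta\mu/2$. There remains a list of disjoint rectangles and integers $x_i$ with

$$
X_i\ge x_i\ge\delta m_i\rho d/2,\qquad x:=\sum_ix_i\ge\delta\mu/2.
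$$

Put $y_i=\ell m_i/d\le4\eta$. For fixed $R$, any $x$ specified cells all lie in rows of $R$ with probability at most $\rho^x$. A fixed list therefore occurs with probability at most

$$
\prod_i\binom{m_iy_id}{x_i}\rho^{x_i}\le\prod_i(2ey_i/\delta)^{x_i}.
$$

We now count lists with the $x_i$ fixed.

- By (3) we have $m_i\le x_i$, so there are at most $e^{x_i}$ choices of $m_i$.
- Given $m_i$, there are at most $N^{m_i}\le e^{x_i}$ choices of $J_i$, again by (3).
- Since $\ell m_i\le x_i/2$, there are at most $(e/y_i)^{x_i/2}$ choices of $C_i$.

By the choice of $\eta$, the total probability for fixed $R$ and $(x_i)$ is at most $e^{-2x}$. There are at most $2^x$ sequences of positive integers with sum $x$, and at most $N^s\le e^{\mu/L}$ sets $R$. Summing over $x\ge\delta\mu/2$ and both views, (P2) fails with probability at most $4e^{\mu/L-\delta\mu/2}$.

Now assume (P1) and (P2), and suppose that some $V$ has fewer than $n/2$ blocked indices in each view. Fewer than $n/4$ clusters have size above $4\lambda$. Each view thus has $s$ unblocked indices with $|K_i|\le4\lambda$.

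For each such index, apply Hall's theorem with every $j\in K_i$ repeated $\ell$ times. It gives a nonempty $J_i\subseteq K_i$ with $|\bigcup_{j\in J_i}F_j|<\ell|J_i|$. Enlarge this union to a set $C_i$ of size $\ell|J_i|$.

In both views, independently choose one uniform row $j$ from each $J_i$. Label it with $i$ and the sign of $\langle v_j,w_i\rangle$. A positive cell that is not flipped holds a positive number, and a negative cell that is not flipped holds a negative number. By (P1), at least $\mu/32$ cells lie in selected rows of both views and are flipped in at least one.

On the other hand, condition on the rows $R$ selected in one view. The expected number of shared cells flipped in the other view is at most $\sum_iX_i/m_i\le\delta\mu$. Hence $\mu/32\le2\delta\mu=\mu/50$, a contradiction. ∎

The rest of the argument is deterministic and takes place in one view. Let $r=\lceil3A\rceil$. The Gram matrix of the tensors $w_i^{\otimes r}$ has norm at most $1+nd^{-r/3}\le2$. Hence, for every tensor $T$ of order $r$,

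$$
\sum_i\langle T,w_i^{\otimes r}\rangle^2\le2|T|^2. \tag{4}
$$

Let $\mathcal X$ be the indexed family $v_1,\dots,v_N,w_1,\dots,w_n$. For $S\subseteq\mathcal X$, let $\tau_i(S)$ be the squared length of the projection of $w_i^{\otimes r}$ onto $\mathrm{span}\{v^{\otimes r}:v\in S\}$. Call $S$ *$i$-good* if $\tau_i(S)\le3/4$.

Let $\mathcal X_i$ be $\mathcal X$ with $w_i$ and the rows in $K_i$ removed. Every singleton in $\mathcal X_i$ is $i$-good. Put $M=4\lceil32\lambda\rceil$.

**Lemma 6.** *For at least $3n/4$ indices $i$, the family $\mathcal X_i$ is covered by at most $M$ sets that are $i$-good.*

*Proof.* Applying (4) to an orthonormal basis of the span gives $\sum_i\tau_i(S)\le2|S|$. Let $S$ contain each member of $\mathcal X$ independently with probability $4/M$. By Markov's inequality and $n\le N/2$,

$$
\sum_i\Pr(S\text{ is not }i\text{-good})\le\frac43\cdot2(N+n)\cdot\frac4M\le\frac n8.
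$$

So for at least $3n/4$ indices $i$, the set $S$ is $i$-good with probability at least $1/2$. Fix such an index, and let $\mathcal A$ be the family of $i$-good sets. By (F2) and Jensen's inequality, $\mathbb E\,\mathrm{dist}_2(S,\mathcal A)\le2$. By definition, $S$ is covered by two $i$-good sets and at most $\mathrm{dist}_2(S,\mathcal A)$ singletons.

Colour the members of $\mathcal X$ independently and uniformly with $M/4$ colours. Each colour class has the law of $S$. Some colouring therefore gives a cover of $\mathcal X$ by $M/2$ good sets and at most $M/2$ singletons. Discard the singletons outside $\mathcal X_i$. The others are good. ∎

**Lemma 7.** *Suppose that $i$ is blocked and satisfies the conclusion of Lemma 6. For every $D\ge C\lambda\log\lambda$ there is a homogeneous polynomial $\varphi_i$ of degree $D$ such that*

1. *$\varphi_i(w_i)=1$, and $\varphi_i$ vanishes at every other member of $\mathcal X$;*
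2. *$\varphi_i(v)$ is divisible by $\langle w_i,v\rangle^{\lceil D/2\rceil}$;*
3. *$\|\varphi_i\|_B\le e^2$.*

*Proof.* Write $w=w_i$ and $v=tw+y$ with $y\perp w$. Let $q=\lceil\log_2M\rceil$, so that $Mq=O(\lambda\log\lambda)$.

For each set $S$ in the cover, let $U_S$ be the component of $w^{\otimes r}$ orthogonal to $\mathrm{span}\{v^{\otimes r}:v\in S\}$. Then $|U_S|\ge1/2$. The polynomial

$$
Q_S(v)=\langle U_S,v^{\otimes r}\rangle/|U_S|^2
$$

vanishes on $S$, equals one at $w$, and has $\|Q_S\|_B\le2$. Define $R_S(y)=1-Q_S(w+y)$, which has no constant term.

For $j\in K_i$, let $z_j^*$ be $z_j$ with the coordinates outside $F_j^*$ set to zero, and let $u_j=z_j^*/|z_j^*|^2$. The $u_j$ have disjoint supports, and

$$
\langle u_j,z_j\rangle=1,\qquad |u_j|^2\le4d/\ell\le32\lambda/\eta.
$$

Define

$$
\Phi_{\rm far}(y)=\prod_S\bigl(1-R_S(y)^q\bigr),\qquad \Phi_{\rm near}(y)=\prod_{j\in K_i}\bigl(1-\langle u_j,y\rangle^q\bigr),
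$$

and set $\Phi=\Phi_{\rm far}\Phi_{\rm near}$ and $\varphi_i(tw+y)=t^D\Phi(y/t)$.

Since $|K_i|\le M$, we have $\deg\Phi\le(r+1)Mq\le D/2$. Hence $\varphi_i$ is a homogeneous polynomial with property 2, and it vanishes when $t=0$. At every member of $\mathcal X$ other than $w$ with $t\ne0$, one factor of $\Phi(y/t)$ vanishes. Also $\Phi(0)=1$. This proves property 1.

To bound the norm, let $Z\in\mathbb C^d$ have independent circularly symmetric Gaussian coordinates with $\mathbb E|Z_k|^2=2/D$. Let $Y$ be its projection onto the complexification of $w^\perp$. In orthonormal coordinates on $w^\perp$, distinct monomials in $Y$ are orthogonal. A homogeneous polynomial $P$ of degree $m$ on $w^\perp$ satisfies

$$
\mathbb E|P(Y)|^2=m!\,(2/D)^m\,\|P\|_B^2. \tag{5}
$$

Since $\binom Dm\ge(D/2)^m/m!$ for $m\le D/2$, equations (2) and (5) give

$$
\|\varphi_i\|_B\le\|\Phi(Y)\|_2\le\|\Phi_{\rm far}(Y)\|_4\,\|\Phi_{\rm near}(Y)\|_4.
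$$

Consider the first factor. By (2), the degree-$m$ part of $R_S$ has squared Bombieri norm at most $4\binom rm$. By (5) and (F3),

$$
\|R_S(Y)\|_{4Mq}\le C\sum_{m=1}^r(4Mq/D)^{m/2}\le\tfrac12
$$

once $D$ is a sufficiently large multiple of $Mq$. Hölder's inequality gives

$$
\|\Phi_{\rm far}(Y)\|_4\le\prod_S\|1-R_S(Y)^q\|_{4M}\le(1+2^{-q})^M\le e.
$$

For the second factor, extend $\Phi_{\rm near}$ to a polynomial on $\mathbb C^d$ by the same formula. We have $Z=Y+\zeta w$, where $\zeta$ is circularly symmetric and independent of $Y$. Since $\mathbb E\zeta^m=0$ for $m\ge1$, it follows that $\Phi_{\rm near}(Y)=\mathbb E[\Phi_{\rm near}(Z)\mid Y]$.

The variables $\langle u_j,Z\rangle$ are independent. For $D\ge C\lambda\log\lambda$ they satisfy $\|\langle u_j,Z\rangle\|_{4q}\le(8q|u_j|^2/D)^{1/2}\le1/2$. By Jensen's inequality,

$$
\|\Phi_{\rm near}(Y)\|_4\le\prod_{j\in K_i}\|1-\langle u_j,Z\rangle^q\|_4\le(1+2^{-q})^M\le e.
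$$

This proves property 3. ∎

*Proof of Theorem 1.* Assume the event of Lemma 5, fix any carrier, and work in a view with at least $n/2$ blocked indices. By Lemma 6, the set $I$ of indices to which Lemma 7 applies has size at least $n/4$. Fix $D\ge C\lambda\log\lambda$, with $C$ large enough that $D\ge4r$. Let $T_i$ be the symmetric tensor of $\varphi_i$, and let $T=\sum_{i\in I}\kappa_iT_i$.

We first bound $|T|$. For a given $i$, split the polynomial of $T$ into orthogonal parts $P_m$ according to their degree $m$ in $t=\langle w_i,v\rangle$. Let $T[w_i^{\otimes r}]$ be the contraction of $T$ with $w_i$ in $r$ slots. It corresponds to applying $\frac{(D-r)!}{D!}\partial_t^r$, so (F5) gives

$$
|T[w_i^{\otimes r}]|^2=\sum_m\frac{\binom mr}{\binom Dr}\|P_m\|_B^2\ \ge\ 4^{-r}\sum_{m\ge D/2}\|P_m\|_B^2.
$$

Properties 2 and 3 now imply $|\langle T,T_i\rangle|\le e^22^r\,|T[w_i^{\otimes r}]|$. Applying (4) to each slice of $T$ gives $\sum_i|T[w_i^{\otimes r}]|^2\le2|T|^2$. By Cauchy–Schwarz,

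$$
|T|^2\le\sum_{i\in I}|\langle T,T_i\rangle|\le e^22^r\sqrt{2|I|}\;|T|,
$$

and therefore $|T|^2\le2e^44^r|I|$.

By (F4), the tensor $h_D$ is a linear combination of the $v_j^{\otimes D}$, whatever functions the neurons apply. Property 1 gives $\langle T,h_D\rangle=0$ and $\langle T,f_D\rangle=\hat\sigma_D|I|/\sqrt n$. Hence

$$
|f_D-h_D|^2\ge\frac{\hat\sigma_D^2|I|^2}{n|T|^2}\ge\frac{\hat\sigma_D^2}{8e^44^r}.
$$

Sum over all $D\ge C\lambda\log\lambda$. For the ReLU, (F4) gives $\|f-h\|^2\ge c(\lambda\log\lambda)^{-3/2}$ in this view. Finally, $\mu\ge nd/(16\lambda)$, so the probability bound follows after decreasing $c$. ∎

### A.3 Proof of Theorem 2

From here on $C$ denotes absolute constants, and auxiliary notation from Section A.2 is released. We first deal with the shuffled biases and output weights.

**Lemma 8.** *Let $\lambda\ge8$. Except with probability $32/N^2$, there are sets $J,J'\subseteq[N]$, depending only on $\alpha$ and $\beta$, with $|J|\ge N/6$, $|J'|=n$ and the following property. For any $V$, one can prescribe $(a_j,b_j)$ for $j\in J$ and $(a'_j,b'_j)$ for $j\in J'$, while making all other neurons of $h$ and $h'$ arbitrarily small in norm.*

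*Proof.* The edges $\{\alpha(j),\beta(j)\}$ form the cycles of the uniform permutation $\beta\alpha^{-1}$. Its number of fixed points has second moment $2$, so it is at most $N/4$ except with probability $32/N^2$.

In that case the other cycles cover at least $3N/4$ vertices and contain a matching with at least $N/4$ edges. Let $J'$ index $n$ edges of this matching. Deleting their endpoints and the fixed points leaves at least $N/2$ vertices, in a graph of maximum degree two. Let $J$ be an independent set of size at least $N/6$ in this graph.

The sets $J$, $\alpha(J')$ and $\beta(J')$ are pairwise disjoint, so the prescriptions do not conflict. Set all other entries of $a$ to zero and all other entries of $b$ to $-\Lambda$.

A public neuron outside $J$ has output weight zero or bias $-\Lambda$, because $\alpha(J')\cap\beta(J')=\emptyset$. The same holds for a secret neuron $j\notin J'$, because $\alpha(j)$ and $\beta(j)$ cannot both lie in $J$. Let $\Lambda\to\infty$. ∎

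The next lemma approximates one neuron by copies in which some coordinates vanish. Let $\xi(t)$ denote the difference of two independent Poisson variables of mean $t/2$. It has mean zero and variance $t$, and

$$
\mathbb Ee^{\mathrm iu\xi(t)}=e^{-t(1-\cos u)},\qquad \Pr(\xi(t)=-1)\ge\tfrac t2e^{-t}.
$$

**Lemma 9.** *For all sufficiently large $\lambda$, there is a list of at most $\lambda/6$ pairs $(\omega_j,\tau_j)$, with $\omega_j\in\mathbb R$ and $\tau_j\in[8/\lambda,16/\lambda]$, such that the following holds. Let $w$ be any unit vector, let $\xi_{jk}\sim\xi(\tau_j)$ be independent, and put $v_{jk}=w_k(1+\xi_{jk})$. Then $g(x)=\sum_j\omega_j\sigma(\langle v_j,x\rangle)$ satisfies*

$$
\mathbb E\|g-\sigma(\langle w,\cdot\rangle)\|^2\le C(\lambda\log\lambda)^{-3/2}.
$$

*Proof.* Put

$$
t_0=\frac8\lambda,\qquad \nu=\left\lceil\frac{\log\lambda}{64}\right\rceil,\qquad t_l=t_0\Bigl(1+\frac l{2\nu}\Bigr)\quad(1\le l\le2\nu),\qquad U=\frac\nu{t_0}\ge\frac{\lambda\log\lambda}{512}.
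$$

*Extrapolation weights.* Let $S_1<S_2<\dots<S_{2\nu}$ be the partial sums of independent exponential variables with rates $t_1,\dots,t_{2\nu}$. Partial fractions give

$$
\Pr(S_p>u)=\sum_{l\le p}e^{-t_lu}\prod_{l'\le p,\ l'\ne l}\frac{t_{l'}}{t_{l'}-t_l}.
$$

Each factor has absolute value at most $4\nu/|l'-l|$. The absolute values of the coefficients thus sum to at most $(8\nu)^{p-1}/(p-1)!\le e^{8\nu}$. Consequently

$$
H(u):=\frac1\nu\sum_{p=\nu+1}^{2\nu}\Pr(S_p\le u)=1-\sum_{l=1}^{2\nu}\gamma_le^{-t_lu},
$$

where $\sum_l\gamma_l=1$ and $\sum_l|\gamma_l|\le e^{8\nu}$.

The density of $S_p$ at $u$ is $t_p\Pr(S_{p-1}\le u<S_p)$. Hence $0\le H'(u)\le(2/U)\Pr(S_\nu\le u<S_{2\nu})$. Markov's inequality gives

$$
\Pr(S_\nu\le u)\le\Pr(\mathrm{Poisson}(2t_0u)\ge\nu)\le\frac{2u}U,\qquad \Pr(S_{2\nu}>u)\le\frac{2U}u.
$$

Therefore

$$
0\le H'(u)\le\frac4U\min\Bigl\{\frac uU,\frac Uu\Bigr\},\qquad 0\le H(u)\le\min\Bigl\{1,\frac{2u^2}{U^2}\Bigr\}. \tag{6}
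$$

Our list contains $m=\lfloor\lambda/(12\nu)\rfloor$ copies of the pair $(\gamma_l/m,\,t_l)$ for each $l=1,\dots,2\nu$.

*Variance.* Fix $x$, and put $z=\langle w,x\rangle$ and $Q=\sum_kw_k^2x_k^2$. Since $\sigma$ is 1-Lipschitz, a neuron at level $l$ has variance at most $t_lQ$. As $\mathbb E_xQ=1$,

$$
\mathbb E_x\mathrm{Var}_\xi\,g(x)\le\frac{2t_0e^{16\nu}}m=O(\lambda^{-7/4}\log\lambda).
$$

*Bias.* Let $\psi(\theta)=\sum_k(1-\cos(\theta w_kx_k))$ and $G(\theta)=H(\psi(\theta))$. We use the identity

$$
\sigma(z)=\frac z2+\frac1\pi\int_0^\infty\frac{1-\cos\theta z}{\theta^2}\,d\theta.
$$

At level $l$, the perturbation of $z$ has mean zero and characteristic function $e^{-t_l\psi(\theta)}$. It follows that

$$
B(x):=\mathbb E_\xi\,g(x)-\sigma(z)=\frac1\pi\int_0^\infty\cos(\theta z)\,\frac{G(\theta)}{\theta^2}\,d\theta.
$$

We have $\psi\le Q\theta^2/2$. By Cauchy–Schwarz and $\sin^2u\le2(1-\cos u)$, we also have $|\psi'|\le\sqrt{2Q\psi}$. Almost surely $Q>0$. With $\theta_0=\sqrt{U/Q}$, the bounds (6) give

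$$
0\le G(\theta)\le\min\{1,(\theta/\theta_0)^4\},\qquad |G'(\theta)|\le\frac6{\theta_0}\min\{1,(\theta/\theta_0)^3\}.
$$

Direct integration yields $|B(x)|\le C/\theta_0$. Integration by parts, whose boundary terms vanish, yields

$$
|B(x)|\le\frac1{\pi|z|}\int_0^\infty\Bigl(\frac{|G'(\theta)|}{\theta^2}+\frac{2G(\theta)}{\theta^3}\Bigr)d\theta\le\frac C{|z|\theta_0^2}.
$$

Together these give $|B(x)|\le C(1+Q)\min\{U^{-1/2},(U|z|)^{-1}\}$.

Given $z$, the coordinate $x_k$ has law $\mathcal N(w_kz,1-w_k^2)$. Since $Q^2\le\sum_kw_k^2x_k^4$, we obtain $\mathbb E[(1+Q)^2\mid z]\le C(1+z^4)$. The product of $1+z^4$ and the Gaussian density is bounded, so

$$
\mathbb E_xB(x)^2\le C\int_{\mathbb R}\min\Bigl\{\frac1U,\frac1{U^2z^2}\Bigr\}dz\le CU^{-3/2}.
$$

Adding the variance proves the lemma. ∎

*Proof of Theorem 2(a).* The zero carrier gives $\Delta\le\|f\|^2+\|f'\|^2$, whose expectation over the signs is one. We may therefore assume that $\lambda$ is large, and use this bound on any exceptional event that is independent of the signs.

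Condition on $\alpha,\beta$ for which Lemma 8 holds. The set $\Gamma=\pi(J'\times[d])$ is a uniform set of $nd$ cells. For each public direction $w_i$, assign at most $\lambda/6$ rows of $J$ to an independent copy $g_i$ of the construction in Lemma 9.

We couple these rows with $\Gamma$. Let $\Gamma^*$ contain each cell independently with probability $2/\lambda$. For large $\lambda$, each variable in Lemma 9 equals $-1$ with probability at least $2/\lambda$. We can thus generate those variables, independently and with their correct laws, so that they equal $-1$ on $\Gamma^*$.

If $|\Gamma^*|\ge nd$, let $\Gamma$ be a uniform $nd$-subset of $\Gamma^*$. Otherwise draw $\Gamma$ uniformly from all $nd$-subsets of the cells. By symmetry $\Gamma$ has the correct law, and we draw $\pi$ conditionally on it. By (F1), the assigned rows vanish on $\Gamma$ except with probability $e^{-nd/4}$.

Suppose that they do. Let $w'_i$ and $\kappa'_i$ be the secret directions and signs. For $\zeta>0$, write $\zeta w'_1,\dots,\zeta w'_n$ into the secret rows $J'$, with zero biases and output weights $\kappa'_i/(\zeta\sqrt n)$. These neurons compute $f'$ exactly. As $\zeta\to0$, the assigned public rows converge to their intended values. Silencing the other neurons by Lemma 8, we obtain

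$$
\Delta\le\Bigl\|\frac1{\sqrt n}\sum_i\kappa_i\bigl(g_i-\sigma(\langle w_i,\cdot\rangle)\bigr)\Bigr\|^2.
$$

The signs are independent of the $g_i$, so the cross terms have mean zero. By Lemma 9, the right side has expectation at most $C(\lambda\log\lambda)^{-3/2}$. The exceptional events contribute at most $32/N^2+e^{-nd/4}=O(\lambda^{-2})$, since $\lambda\le d$. ∎

*Proof of Theorem 2(b).* We may assume that $d$ is large. Take $J$, $J'$ and $\Gamma$ as above. A given public row avoids $\Gamma$ with probability

$$
\prod_{k=0}^{d-1}\Bigl(1-\frac{nd}{Nd-k}\Bigr)\ge\Bigl(1-\frac1{\lambda-1}\Bigr)^d\ge e^{-d/(\lambda-2)}\ge d^{-2/3}.
$$

The factors decrease with $k$, so these events are pairwise negatively correlated. The number of rows of $J$ that avoid $\Gamma$ thus has mean at least $nd^{1/3}/(3\log d)$ and variance at most its mean. By Chebyshev's inequality, it is at least $n$ except with probability $O(d^{-1/3}\log d)$.

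Write the public target into $n$ such rows and the secret target into $J'$. Lemma 8 gives $\Delta=0$. ∎

### A.4 Proof of Proposition 4

The carrier is

$$
x\mapsto\sum_{j=1}^{8n}a_j\,\sigma\bigl(\langle v_j,\sigma(Wx+b^0)\rangle+b_j\bigr),\qquad W\in\mathbb R^{6n\times d},\quad V\in\mathbb R^{8n\times6n}.
$$

The proof of Lemma 8 applies unchanged to $a$ and $b$. Shrink $J$ to $n$ rows, and call the rows of $J$ and $J'$ *active* in their respective views.

An active row of $V$ shares at least $3n$ cells with the active rows of the other view with probability at most $\binom{6n}{3n}8^{-3n}\le8^{-n}$. Suppose that this happens for none of the $2n$ active rows. Choose three unshared cells in each, greedily, so that the $3n$ chosen columns within each view are distinct. Put ones in the chosen cells and zeros elsewhere in $V$.

Set every entry of $b^0$ to $\Lambda_0$, and give each active neuron the bias of its target neuron minus $3\Lambda_0$. We have $\sigma(u+\Lambda_0)-\Lambda_0=\max\{u,-\Lambda_0\}$. As $\Lambda_0\to\infty$, each active neuron therefore converges in norm to a ReLU neuron whose weight vector is a sum of three rows of $W$ in its view.

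Matching both targets now amounts to $2nd$ linear equations, each prescribing the sum of three cells of $W$. Within a view these triples are disjoint. A linear dependence among the equations would require the union of some $k\ge1$ public triples to equal the union of $k$ secret triples. The permutation of $W$ is independent of the choices made so far, so this has probability at most

$$
\sum_{k=1}^{nd}\binom{nd}k^2\Big/\binom{6nd}{3k}\ \le\ \sum_{k=1}^{nd}\binom{2nd}k^{-1}=O\Bigl(\frac1{nd}\Bigr).
$$

Here we used $\binom{6nd}{3k}\ge\binom{2nd}k^3$. Otherwise the equations are independent, and they have a solution for every pair of targets. The total failure probability is $O(n^{-2}+n8^{-n}+(nd)^{-1})=O(1/n)$. ∎
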